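# The Exact Cost of Hashing Points against Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study near neighbor search for a unit vector among $N$ subspaces of dimension $d$ in $\mathbb R^D$, with a fixed radius $R$ and a fixed approximation factor $1<c<1/R$. Assume that $d/\ln N\to\infty$, that $D\le N^{o(1)}$, and that $D$ exceeds an explicit threshold of order $d$. For query time $N^{\rho+o(1)}$ with $0\le\rho<1$, the optimal size of a hashing scheme is
$$\exp\Big((1-\sqrt\rho+o(1))\,\frac{c}{(c^2-1)R}\,\sqrt{d\ln N}\Big).$$
The lower bound allows buckets of any shape, opened adaptively, which may depend on subspaces the query has already read. The matching construction works for every database. We also prove a cell-probe lower bound for arbitrary data structures with cells of $N^{o(1)}$ bits. For one probe it is tight up to a constant factor in the exponent, and the constant is exact at the threshold dimension.

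## 1. Formulation: Hashing with Points and Pivots

**The question.** Wang, Atev, Wright and Lerman [WAWL] hash a subspace by recording whether it comes close to a random line or, in their alternative formulation, to a Gaussian point. Their Theorem 3.2 states that the first family is locality sensitive for line queries against $d$-dimensional subspaces. It leaves open how the performance depends on $d$, and how much a better family could gain. We answer both questions at a fixed radius.

**Setting.** For $L$ in the Grassmannian $G(D,d)$, let $Q_L$ be the orthogonal projection onto $L^\perp$. For a unit vector $x$, the distance $\operatorname{dist}(x,L)=|Q_Lx|$ is the sine of the elevation angle.

Fix $R>0$ and $c>1$ with $cR<1$. The database is $L_1,\dots,L_N\in G(D,d)$. If some $L_i$ is within distance $R$ of the query $x$, we must return, with probability at least $2/3$, the index of a subspace within distance $cR$. Throughout,
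$$N\to\infty,\qquad d/\ln N\to\infty,\qquad d<D\le N^{o(1)}.\tag{1}$$
All sets and maps are Borel. We put
$$\ell=\sqrt{d\ln N},\quad \Lambda=\frac{c\,\ell}{(c^2-1)R},\quad \tau=\Big(\frac{\ln N}{d}\Big)^{1/8},\quad D_0=\Big\lceil\frac{d}{1-c^2R^2-\tau^2}\Big\rceil .$$
Note that $\ln N=o(\ell)$ and $\ell=o(d)$.

**Definition 1.1.** A *hashing scheme* draws a random seed, independent of the input, which determines $S$ buckets. Bucket $b$ has a set of *pivots* $J_b\subset\{1,\dots,N\}$, possibly empty, and a set $B_b\subset G(D,d)$ that is a function of $(L_j)_{j\in J_b}$. It lists in increasing order the indices $i\notin J_b$ with $L_i\in B_b$.

In one *step*, the query does one of two things:

- It reads $(i,L_i)$ for an index $i$ of its choice.
- It picks a bucket whose pivots it has already read, and reads the next entry $(i,L_i)$ or learns that the list is exhausted.

Each choice may depend arbitrarily on $x$, the seed and all earlier steps. The output must be an index that was read. The *size* is $S$, and the *time* is the maximal number of steps.

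Without pivots, this covers data-independent locality sensitive hashing (LSH), its asymmetric and multi-probe variants, and the list-of-points model of [ALRW].

## 2. Dependence on the Parameters

**Theorem 2.1.** *Assume (1) and fix $0\le\rho<1$.*

*(a) If $D\ge D_0$, every hashing scheme with time $N^{\rho+o(1)}$ has $\ln S\ge(1-\sqrt\rho-o(1))\Lambda$.*

*(b) There is a hashing scheme, correct for every database, with time $N^{\rho+o(1)}$ and $\ln S\le(1-\sqrt\rho+o(1))\Lambda$. On a real RAM with square roots and Gaussian samples, its query time is $N^{\rho+o(1)}$, and its memory and preprocessing time are at most $\exp((1-\sqrt\rho+o(1))\Lambda)$.*

The next theorem does not assume that the data structure hashes. In the cell-probe model, the database is encoded arbitrarily in $S$ cells of $w$ bits, and the query reads $t$ cells adaptively. Computation and shared randomness are free.

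**Theorem 2.2.** *Assume (1) and $D\ge D_0$.*

*(a) Every cell-probe structure with $tw\le N^{o(1)}$ has $t\ln S\ge(1-o(1))\Lambda$.*

*(b) One probe into cells of $\lceil\log_2N\rceil$ bits suffices, with*
$$\ln S\le(1+o(1))\frac{\sqrt{1-d/D}}{cR}\,\Lambda .$$
*In particular, for $D=D_0$ the optimal number of cells for one probe is $e^{(1+o(1))\Lambda}$.*

Consider now a family of pairs of hash functions with countable range, one function for queries and one for subspaces. Suppose that pairs within distance $R$ collide with probability at least $p_1$, and pairs beyond $cR$ with probability at most $p_2<p_1$.

**Corollary 2.3.** *Fix $R$ and $c$. Let $d\to\infty$ with $\liminf D/d>1/(1-c^2R^2)$. Every sequence of such families with $\ln(1/p_1)=o(d)$ has $\ln p_1/\ln p_2\to1$.*

Thus no replacement for the family of [WAWL] keeps its exponent away from $1$ as $d$ grows, unless $p_1$ is exponentially small.

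**Earlier upper bounds.** Basri, Hassner and Zelnik-Manor [BHZ] reduce subspace search to point search, with a gap that shrinks as $d$ grows. The structures in [Mag, Mah, ARS], and in [MNSS] for the dual problem, handle all radii but are designed for flats of small dimension.

At a fixed radius, one can replace each subspace by a net of $2^{O(d)}$ points and apply [ALRW]. This gives time $N^{o(1)}$ and size $2^{O(d)}N^{O(1)}$. Alternatively, repeating the sketches of [Raz, GS] gives a table of size $\exp(\tilde O(\sqrt d\ln N))$. These are the best earlier bounds that we know. Theorem 2.1 lowers the exponent to order $\sqrt{d\ln N}$ and identifies its constant. Together with the net bound, it shows that $d\asymp\ln N$ is where hashing of polynomial size stops giving polynomially sublinear time.

**Earlier lower bounds.** The space lower bounds for Euclidean points at a fixed approximation factor are polynomial in $N$ [AIP, PTW, ALRW]. Partial match [Pa] gives strong bounds for coordinate subspaces, but at a radius of order $d^{-1/2}$. Lower bounds for the vector-in-subspace problem [KR], including the recent tight one [W], concern a single subspace and do not grow with $N$.

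**Borrowed ideas.** Lemma A.1 follows the method of Klartag and Regev [KR], who cut the sphere by one hyperplane at a time and apply hypercontractivity. We need a moment version with the sharp constant, for sets whose sections are no longer concentrated. The passage from expansion to data structures follows [MNSW, PTW, ALRW].

The construction uses Raz's idea [Raz] of describing $x$ by the best correlated vector in a random list, in a product form as in [BDGL]. To bring the worst case down to the cost of the random case, as [AR] did for points, we reshape that list using pivots. The pivot update adapts the log-determinant ascent used for ellipsoidal rounding [Kh].

## 3. Proof of Main Theorems

We write $\mu$ for the uniform probability measure on $G(D,d)$ and $\gamma$ for the standard Gaussian measure on $\mathbb R^D$.

**Proof of Theorem 2.1(a).** By restricting the inputs to a subspace, we may take $D=D_0$. Set
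$$r^2=1-d/D,\qquad\lambda=1-c^{-2}+\tau .$$
Then $c^2R^2+\tau^2\le r^2\le c^2R^2+O(\tau^2)$, and
$$\lambda r\Lambda=(1+o(1))\ell.\tag{2}$$

Draw $L^*$ from $\mu$. Let $U$ be a uniform unit vector of $L^*$, multiplied by an independent $\chi_D$ variable. With an independent standard Gaussian vector $Z$, put
$$X=\sqrt\lambda\,U+\sqrt{1-\lambda}\,Z,\qquad x=X/|X|.$$
Both $U$ and $X$ have law $\gamma$. Independently, draw a *reference database* $\mathbf L$ from $\mu^N$ and a uniform index $i^*$. The *planted database* is $\mathbf L$ with $L_{i^*}$ replaced by $L^*$.

By concentration of $\chi^2$ variables,
$$\operatorname{dist}^2(x,L^*)=(1-\lambda)r^2+O_P(d^{-1/2})=R^2-c^2R^2\tau+o_P(\tau).$$
For $i\ne i^*$, the variable $\operatorname{dist}^2(x,L_i)$ is at most $r^2-\tau^2$ with probability $e^{-\Omega(d\tau^4)}=e^{-\Omega(\ell)}=o(1/N)$. So with probability $1-o(1)$, the query must be answered and $i^*$ is the only correct answer.

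The following lemma is proved in Appendix A.1.

**Lemma 3.1.** *Fix $u>0$ and $q>1$. Uniformly over $A\subset\mathbb R^D$ with $\gamma(A)\ge e^{-u\Lambda}$ and $B\subset G(D,d)$,*
$$\mathbb P(L^*\in B\mid X\in A)\le\mu(B)^{1-1/q}N^{(q-1)u^2+o(1)}+N^{-3}.\tag{3}$$

Fix $0<u<1-\sqrt\rho$, and set $q=1/u$ and $a=u\Lambda$. Suppose that a scheme has size $S\le e^a/N$ and time $T\le N^{\rho+o(1)}$. We show that, for every seed, it reads $i^*$ with probability $o(1)$.

Run the query $x$ on the reference database, and let $t_b$ be the number of steps spent on bucket $b$. Call a non-pivot index *passed* in $b$ if it is at most the last entry read there, or if $b$ was found exhausted. Let $n_b$ be the number of passed indices.

Suppose that this run does not read $i^*$, and that $L^*\notin B_b$ whenever $i^*$ is passed in $b$. Then the run on the planted database is identical, by induction on the steps. Indeed, the pivots in use have been read, so they differ from $i^*$. The sets $B_b$ in use are therefore unchanged, and so are the scanned parts of their lists.

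The reference run depends only on $(X,\mathbf L)$. Conditionally on this pair, the planted run thus reads $i^*$ with probability at most
$$\frac TN+\sum_{b:\,t_b\ge1}\frac{n_b}{N}\,\pi_b,\qquad \pi_b=\mathbb P(L^*\in B_b\mid X,\mathbf L).\tag{4}$$

We use two events of probability $1-o(1)$.

First, every $\pi_b$ is at most the right side of (3) with $B=B_b$. For fixed $\mathbf L$ and $b$, the set of $X$ violating this has measure less than $e^{-a}$, since otherwise it would contradict (3). A union bound over $b$ gives the claim.

Second, for all $b$ and $n$, the first $n$ non-pivot indices contain at least $n\mu(B_b)/2-8a$ entries of $b$. Given the pivots, this count is binomial. The assertion is trivial unless $n\mu(B_b)\ge16a$, and then it fails with probability at most $e^{-2a}$ by Chernoff's bound. There are at most $SN\le e^a$ pairs $(b,n)$.

On the second event, $n_b\mu(B_b)\le2t_b+16a\le t_bN^{o(1)}$ whenever $t_b\ge1$. Since $n_b\le N$, on both events we have
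$$\frac{n_b}N\pi_b\le\Big(\frac{n_b\mu(B_b)}N\Big)^{1-u}N^{u-u^2+o(1)}+N^{-3}\le t_b\,N^{-(1-u)^2+o(1)}.$$
Hence (4) is at most $N^{\rho-(1-u)^2+o(1)}=o(1)$. A correct scheme therefore has $\ln S>u\Lambda-\ln N$ for large $N$. Let $u$ increase to $1-\sqrt\rho$. ∎

**Proof of Theorem 2.1(b).** For $a=\Theta(\ell)$, put $k_0=\lceil\ln N\rceil$ and $n=\lceil a/\ln k_0\rceil$. A *codebook* consists of independent standard Gaussian vectors $G_{j,i}\in\mathbb R^D$, for $j\le n$ and $i\le k_0$. Its *words* are the vectors $n^{-1/2}\sum_jG_{j,i_j}$. There are at most $k_0e^a$ of them. The word $g(z)$ of a unit vector $z$ is obtained by choosing each $i_j$ to maximize $\langle G_{j,i_j},z\rangle$.

The following lemma is proved in Appendix A.2.

**Lemma 3.2.** *Fix $\varepsilon>0$ and $y\in[0,3/2]$. Let $H$ be symmetric, with $\|H\|\le2$ and $v=\|H\|_F\le3\sqrt d$. Put*
$$\xi=g(z)^THg(z)-\operatorname{tr}H-2a\,z^THz .$$
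*Then, for large $N$ and uniformly in $z$ and $H$,*
$$\mathbb P\big(\xi\ge2yv\sqrt{\ln N}+\varepsilon\ell\big)\le2N^{-y^2},\tag{5}$$
$$\mathbb P\big(\xi\ge2yv\sqrt{\ln N}-\varepsilon\ell\big)\ge N^{-y^2-o(1)}.\tag{6}$$
*For $y=0$, the probability in (6) tends to $1$.*

Fix $\varepsilon\in(0,1)$ and set
$$a=(1-\sqrt\rho+3\varepsilon/R)\Lambda,\qquad\kappa=\varepsilon R^2/16 .$$

*The buckets.* A sequence of pivots determines a matrix $M$. The first pivot $L$ sets $M=Q_L$, and each further pivot $L$ makes the update
$$M\leftarrow M+2\kappa^3(Q_L-M).\tag{7}$$
For a multiple $m$ of $1/N$ in $(R^2,1]$, take a Cholesky factorization $\frac12(I+M/m)=K=C^TC$. Define
$$H_L=C^{-T}(M-Q_L)C^{-1},\qquad v_L=\|H_L\|_F .$$
The matrix $M$ is an average of projections of corank $d$, so $\|M-Q_L\|\le1$ and $\|M-Q_L\|_F^2\le2d$. As $K\succeq I/2$, the matrix $H_L$ satisfies the hypotheses of Lemma 3.2.

The pivot sequence, the number $m$ and a word $g$ define the bucket
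$$B=\big\{L:\ g^TH_Lg-\operatorname{tr}H_L\ge2a(m-R^2)+2v_L\sqrt{\rho\ln N}-2\varepsilon\ell\big\}.$$
This condition is an upper bound on $\operatorname{dist}(C^{-1}g,L)$. It is thus the point hash of [WAWL], with a reshaped Gaussian and a threshold adjusted to $L$. For each length of the pivot sequence we draw $n_0=\lceil N^{\rho+\varepsilon}\rceil$ independent codebooks.

*The query.* Write $\delta_L=\operatorname{dist}(x,L)$. The query stops as soon as it reads a subspace with $\delta_L\le cR$. It first reads $L_1$, which becomes the first pivot, and then works in rounds.

All pivots have $\delta_L>cR$, so $R^2<x^TMx\le1$. In each round, the query rounds $x^TMx$ up to a multiple $m$ of $1/N$ and sets $z=Cx/|Cx|$. It scans the bucket of $g(z)$ in each of the $n_0$ codebooks of that round. Call $L$ *irregular* if
$$\delta_L>cR\quad\text{and}\quad v_L^2>(1+\varepsilon)\delta_L^2d .$$
The first irregular entry that the query meets becomes the next pivot, and a new round begins.

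The following lemma is proved in Appendix A.3.

**Lemma 3.3.** *For large $N$, the number of rounds is at most a constant $k^*=k^*(\varepsilon,R)$.*

*Analysis of a round.* Condition on the earlier rounds. The current codebooks are independent of them. Since $x^TKx=1-O(1/N)$, we have $z^TH_Lz=m-\delta_L^2+O(1/N)$. So $L$ lies in the bucket of $g(z)$ exactly when the variable $\xi$ for $H_L$ satisfies
$$\xi\ge2a(\delta_L^2-R^2)+2v_L\sqrt{\rho\ln N}-2\varepsilon\ell+o(1).\tag{8}$$

If $\delta_L\le R$, then (8) has probability at least $N^{-\rho-o(1)}$ by (6). Such a subspace is not a pivot, so it is listed in one of the $n_0$ buckets with probability $1-o(1)$. The round then ends with a correct answer or a new pivot.

Now let $\delta_L>cR$, with $L$ not irregular. Then $\delta_L^2-R^2\ge\delta_L(c^2-1)R/c$ and $v_L\sqrt{\ln N}\le(\delta_L+\varepsilon)\ell$. It follows that
$$2a(\delta_L^2-R^2)\ge2(1-\sqrt\rho+3\varepsilon/R)\delta_L\ell\ge2(1-\sqrt\rho)v_L\sqrt{\ln N}+4\varepsilon\ell .$$
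The right side of (8) therefore exceeds $2v_L\sqrt{\ln N}+\varepsilon\ell$. By (5), $L$ is in a given bucket with probability at most $2/N$. Every other kind of entry ends the round, so a round takes $O(n_0)$ steps in expectation.

Stop the query after a sufficiently large constant times $k^*n_0$ steps. By Lemma 3.3 and Markov's inequality, it succeeds with probability at least $2/3$. The number of buckets is at most
$$k^*N^{k^*}\cdot N\cdot n_0\cdot k_0e^a=e^{a+o(\ell)}.$$
Computing a word, locating a bucket and testing an entry each take $(D\ln N)^{O(1)}=N^{o(1)}$ operations. Filling a bucket takes $N^{1+o(1)}$ operations. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

**Proof of Theorem 2.2(a).** We use the planted instance above, with $D=D_0$. Fix $0<u<1$, and choose $q>1$ and $\beta$ with $qu^2<\beta<1$. Suppose that $S^t\le e^{u\Lambda}/N^2$, and fix the seed.

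A *transcript* consists of the probed addresses, their contents and the output index. The pairs $(X,\mathbf L)$ that produce it form a rectangle $A\times\mathcal B$, and these rectangles partition the inputs. Call a rectangle *large* if
$$\gamma(A)\ge e^{-u\Lambda}\quad\text{and}\quad\mu^N(\mathcal B)\ge2^{-tw}/N.$$
A database is consistent with at most $S^tN$ transcripts, and a query with at most $2^{tw}$. Hence the large rectangles have total $\gamma\times\mu^N$ measure at least $1-2/N$.

Take a large rectangle with output $j$. Let $F$ be the $\mu$-density of $L^*$ given $X\in A$, and let $F'=\min(F,N^\beta)$. The set $\{F>N^\beta\}$ has measure at most $N^{-\beta}$, so Lemma 3.1 gives $\mathbb E_\mu F'\ge1-o(1)$. Also, $\mathbb E_\mu F'^2\le N^\beta$. Chernoff's method, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, yields
$$\mu^N\Big(\frac1N\sum_iF'(L_i)\le\mathbb E_\mu F'-\frac1{\ln N}\Big)\le\exp\Big(-\frac{N^{1-\beta}}{2\ln^2N}\Big)=o\big(\mu^N(\mathcal B)\big).$$
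Omitting the term $i=j$ changes this average by at most $N^{\beta-1}$. So the planted instance lies in the rectangle and has $i^*\ne j$ with probability
$$\gamma(A)\int_{\mathcal B}\frac1N\sum_{i\ne j}F(L_i)\,d\mu^N\ge(1-o(1))\,\gamma(A)\mu^N(\mathcal B).$$
Summing over the large rectangles, the output differs from $i^*$ with probability $1-o(1)$. A correct structure thus has $t\ln S>u\Lambda-2\ln N$ for large $N$. Let $u$ increase to $1$. ∎

**Proof of Theorem 2.2(b).** Put $r=\sqrt{1-d/D}\ge cR$. Fix $\varepsilon\in(0,1)$ and draw one shared codebook with
$$a=\frac{(1+\varepsilon)r\ell}{(c^2-1)R^2}.$$
The cell of a word $g$ stores the index of the subspace closest to $g$. The query returns the content of the cell of $g(x)$.

The stored index maximizes $g^TH_ig$, where $H_i=r^2I-Q_{L_i}$. This matrix has trace $0$ and Frobenius norm $r\sqrt d$. The term $2a\,x^TH_ix$ of a subspace within distance $R$ exceeds that of any subspace beyond $cR$ by at least $2(1+\varepsilon)r\ell$.

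Apply Lemma 3.2 with $\varepsilon R/4$ in place of $\varepsilon$. With probability $1-o(1)$, a given subspace within distance $R$ has $\xi\ge-\varepsilon R\ell/4$. By (5) with $y=1+\varepsilon/2$, with probability $1-o(1)$ all $N$ subspaces have $\xi<(2+\varepsilon)r\ell+\varepsilon R\ell/4$. On these events, no subspace beyond $cR$ is the maximizer. Let $\varepsilon\to0$ slowly. ∎

**Proof of Corollary 2.3.** Suppose that $p_1\ge p_2^\rho$ along a subsequence, for some fixed $\rho\in(0,1)$. Choose $N$ with
$$\ln N\sim\sqrt{d\max\{\ln(1/p_1),\ln d\}}.$$
For large $d$ we have $D\ge D_0$, and we restrict the family to $\mathbb R^{D_0}$. Then (1) holds and $p_1=N^{-o(1)}$.

Concatenate $k$ hash functions, where $k\ge1$ is minimal with $p_2^k\le1/N$. Then $p_1^k\ge p_1N^{-\rho}$. Build $\lceil3N^\rho/p_1\rceil$ independent tables, and in each of them send the keys at random to $N$ buckets.

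In each table, the query's bucket contains at most two subspaces beyond $cR$ in expectation. A subspace within distance $R$ is missed by all tables with probability at most $e^{-3}$. After truncating the running time, this is a hashing scheme of polynomial size and time $N^{\rho+o(1)}$, contradicting Theorem 2.1(a). ∎

## A. Appendix

We use two standard facts.

The first is Nelson's inequality [Ne]. For the Gaussian pair $(U,X)$ above and any $\varepsilon>0$,
$$\|\mathbb E[f(X)\mid U]\|_{1+\varepsilon}\le\|f(X)\|_{1+\lambda\varepsilon}.$$
We also use its usual consequence: a polynomial $Y$ of degree $j$ in Gaussian variables satisfies $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$ for $p\ge2$.

The second concerns $W=G^THG-\operatorname{tr}H$, where $G$ is standard Gaussian and $H$ is symmetric with eigenvalues $h_i$. For $0\le t<1/(2\|H\|)$,
$$\ln\mathbb Ee^{tW}=-\frac12\sum_i\big(\ln(1-2th_i)+2th_i\big)\le\frac{t^2\|H\|_F^2}{1-2t\|H\|}.\tag{9}$$

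### A.1. Moments of Random Sections

For a function $\varphi$ on $S^{D-1}$, let $\mathcal R\varphi(L)$ be its average over the unit sphere of $L$.

**Lemma A.1.** *Fix $q>1$. Let $h$ be an integer with $h\to\infty$ and $h/d\to0$. If $0\le\varphi\le e^h$ and $\varphi$ has mean at most $1$, then, uniformly in $\varphi$,*
$$\|\mathcal R\varphi\|_{L^q(\mu)}\le2\exp\Big((1+o(1))(q-1)h^2\Big(\frac1d-\frac1D\Big)\Big).$$

*Proof.* We first treat one hyperplane. Let $k>d$ and $\nu=h/k$. Let $\psi:S^{k-1}\to[0,e^h]$ have mean $1$, and let $F(\theta)$ be its average over the unit sphere of $\theta^\perp$. We claim that, for uniform $\theta$,
$$\mathbb EF^q\le1+(1+o(1))\,q(q-1)\nu^2,\tag{10}$$
uniformly in $k$ and $\psi$.

Let $\psi_j$ be the component of $\psi$ in the spherical harmonics of degree $j$. The eigenvalues of the spherical Radon transform (see [KR, Section 5]) give
$$F=1+\sum_{j\ge1}\omega_j\psi_{2j},\qquad\omega_j=(-1)^j\prod_{i=1}^j\frac{2i-1}{k+2i-3}.$$
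The numbers $|\omega_j|$ decrease, and $|\omega_j|\le(2j/(k-1))^j$.

*Degree two.* We can write $\psi_2$ as a nonnegative multiple of $\theta^TH\theta$, with $\operatorname{tr}H=0$ and $\|H\|_F=1$. This quadratic form has second moment $2/(k(k+2))$. Polar coordinates then give
$$\|\psi_2\|_2=\sqrt{\frac{k+2}{2k}}\;\mathbb E\big[\psi(G/|G|)\,G^THG\big].$$
Apply Jensen's inequality under the density $\psi(G/|G|)\le e^h$, and then (9). For $0<t<1/2$, the last expectation is at most
$$\frac1t\ln\mathbb E\big[e^h e^{tG^THG}\big]\le\frac ht+\frac t{1-2t}.$$
Taking $t=1/2-h^{-1/2}$ shows that
$$\|\omega_1\psi_2\|_2^2\le(2+o(1))\nu^2.\tag{11}$$

*Higher degrees.* For $p\ge2$ we have $\|\psi_{2j}\|_p\le p^j\|\psi_{2j}\|_2$. This follows from the Gaussian inequality for the homogeneous extension of $\psi_{2j}$, because the $L^p$ norm of the radial factor is at least its $L^2$ norm.

Also, $\|\psi\|_{p/(p-1)}\le e^{h/p}$. Applying Hölder's inequality to $\|\psi_{2j}\|_2^2=\mathbb E\psi\psi_{2j}$ gives $\|\psi_{2j}\|_2\le e^{h/p}p^j$. For $j\le h$ we take $p=2h/j$ and obtain
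$$\|\omega_j\psi_{2j}\|_2\le\Big(\frac{4\sqrt e\,h}{k-1}\Big)^j\le(8\nu)^j .$$

Write $F-1=Y+Y'$, where $Y$ collects the terms with $j\le h$. For every fixed $p\ge2$,
$$\|Y\|_p\le\sum_{j\ge1}(8p\nu)^j=O(\nu),\qquad\|Y'\|_2\le|\omega_h|e^{h/2}\le(8\nu)^h .$$
With (11) and orthogonality, these estimates give $\operatorname{Var}F\le(2+o(1))\nu^2$. Splitting according to whether $|Y'|\le\nu$, and using $|F-1|\le e^h$, we also get
$$\mathbb E|F-1|^p\le\mathbb E(|Y|+\nu)^p+e^{ph}(8\nu)^{2h}\nu^{-2}=O(\nu^p).$$
Now (10) follows from $\mathbb EF=1$ and the following inequality, valid for $s\ge-1$:
$$(1+s)^q\le1+qs+\tfrac12q(q-1)s^2+O_q\big(|s|^3+|s|^{q+3}\big).$$

*Iteration.* Let $\mathbb R^D=V_D\supset\dots\supset V_d$, where each space is a uniform hyperplane of the previous one. Then $V_d$ has law $\mu$. Let $Z_k\ge1$ be the average of $1+\varphi$ over the unit sphere of $V_k$. On that sphere, $(1+\varphi)/Z_k$ has mean $1$ and is at most $e^{h+1}$. By (10), with $h+1$ in place of $h$,
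$$\mathbb E[Z_{k-1}^q\mid V_k]\le Z_k^q\exp\big((1+o(1))q(q-1)h^2/k^2\big).$$
The lemma follows, since $Z_D\le2$, $\mathcal R\varphi(V_d)\le Z_d$ and $\sum_{k=d+1}^Dk^{-2}\le1/d-1/D$. ∎

**Proof of Lemma 3.1.** Put $a=u\Lambda$ and $f(y)=\mathbb P(X\in A\mid U=y)/\gamma(A)$. The left side of (3) equals $\mathbb E[1_B(L^*)f(U)]$.

Fix $\varepsilon>0$. Nelson's inequality gives $\mathbb Ef(U)^{1+\varepsilon}\le e^{\varepsilon(1+\varepsilon)\lambda a}$. With $h=\lceil(1+2\varepsilon)\lambda a\rceil$, it follows that, for large $N$,
$$\mathbb E\big[f(U)1_{\{f(U)>e^h\}}\big]\le e^{-\varepsilon^2\lambda a}\le N^{-3}.$$

Let $\varphi(\theta)=\mathbb E\min\{f(\chi_D\theta),e^h\}$. This function satisfies the hypotheses of Lemma A.1. By the definition of $U$ and Hölder's inequality,
$$\mathbb E[1_B(L^*)f(U)]\le\int_B\mathcal R\varphi\,d\mu+N^{-3}\le\mu(B)^{1-1/q}\|\mathcal R\varphi\|_q+N^{-3}.$$
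By (2),
$$h^2\Big(\frac1d-\frac1D\Big)=\frac{h^2r^2}d=\big((1+2\varepsilon)^2u^2+o(1)\big)\ln N.$$
Apply Lemma A.1 and let $\varepsilon\to0$ slowly. ∎

### A.2. Behavior of a Codeword

**Proof of Lemma 3.2.** The choice of the word depends only on components along $z$. Hence the projection of $g(z)$ onto $z^\perp$ is standard Gaussian there.

The coordinate $\langle g(z),z\rangle$ is a $1$-Lipschitz function of Gaussian variables. Its mean $s$ is $\sqrt n$ times the expected maximum of $k_0$ standard normal variables, so $s^2=(2+o(1))a$.

Adjoin an independent normal coordinate along $z$, and write $g(z)=G+(s+\zeta)z$ with $G$ standard Gaussian in $\mathbb R^D$. By Gaussian concentration, both $|\zeta|$ and $|z^THG|$ are $O(\sqrt{\ln N})$ with probability $1-O(N^{-3})$. On this event,
$$\xi=W+o(\ell),\qquad W=G^THG-\operatorname{tr}H.$$
Since $y^2<3$, it remains to estimate the tails of $W$.

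From (9) we get the standard bound $\mathbb P(W>2v\sqrt t+4t)\le e^{-t}$. With $t=y^2\ln N=o(\ell)$, this proves (5).

For (6), suppose first that $2yv\sqrt{\ln N}\le\varepsilon\ell/2$. Since $\operatorname{Var}W=2v^2=o(\ell^2)$, Chebyshev's inequality shows that the probability tends to $1$. This includes the case $y=0$.

Otherwise $v\ge\varepsilon\sqrt d/6$. Put $t=y\sqrt{\ln N}/v$, so that $t\to0$ and $t\ell=O(\ln N)$. By the identity in (9), $\ln\mathbb Ee^{tW}=(y^2+o(1))\ln N$.

Under the measure tilted by $e^{tW}$, the vector $G$ is Gaussian with covariance $(I-2tH)^{-1}$. The variable $W$ then has mean $2tv^2(1+o(1))$ and variance $O(d)$. With tilted probability at least $1/2$, it therefore lies in an interval $2yv\sqrt{\ln N}\pm o(\ell)$. The original probability of this event is at least
$$\tfrac12\exp\big((y^2+o(1))\ln N-2y^2\ln N-o(t\ell)\big)=N^{-y^2-o(1)}.\qquad∎$$

### A.3. The Number of Pivots

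**Proof of Lemma 3.3.** Consider the potential
$$\Phi(M)=\frac1d\ln\det(M+\kappa I)-\frac1{1+2\kappa}\ln(x^TMx).$$
Every $M$ that occurs is an average of projections of corank $d$. By concavity of $\ln\det$, and because $M\preceq I$,
$$(D-d)\ln(1+\kappa)+d\ln\kappa\le\ln\det(M+\kappa I)\le D\ln(1+\kappa).$$
Also $R^2\le x^TMx\le1$. So $\Phi$ stays in an interval of length at most $\ln(1+1/\kappa)+2\ln(1/R)$. It suffices to show that each update increases $\Phi$ by at least $4\kappa^4$.

Let $L$ be irregular, and put
$$\Gamma=Q_L-M,\qquad\Psi=(M+\kappa I)^{-1},\qquad\Delta=\operatorname{tr}(\Gamma\Psi).$$
For $s\ge0$ we have $4m(s+\kappa)/(m+s)^2\le1+4\kappa/m\le1+\varepsilon/4$. Applied to the eigenvalues of $M$, this gives $K^{-2}\preceq(1+\varepsilon/4)m\Psi$. Therefore
$$v_L^2=\operatorname{tr}\big((K^{-1}\Gamma)^2\big)\le\operatorname{tr}(\Gamma^2K^{-2})\le(1+\varepsilon/4)\,m\operatorname{tr}(\Gamma^2\Psi).$$

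We have $Q_L^2=Q_L$, $\operatorname{tr}\Gamma=0$ and $(I-2M)\Psi=(1+2\kappa)\Psi-2I$. Since $M\Psi\preceq I$ and $\operatorname{tr}(I-M)=d$,
$$\operatorname{tr}(\Gamma^2\Psi)=\operatorname{tr}\big(\Gamma(I-2M)\Psi\big)+\operatorname{tr}\big(M(I-M)\Psi\big)\le(1+2\kappa)\Delta+d.$$
Combine these bounds with $v_L^2>(1+\varepsilon)\delta_L^2d$ and $m\le x^TMx+1/N$. For large $N$ we get
$$(1+2\kappa)\frac\Delta d+1\ge\Big(1+\frac\varepsilon2\Big)\frac{\delta_L^2}{x^TMx}.$$

The derivative of $t\mapsto\Phi(M+t\Gamma)$ at $0$ is thus
$$\frac1{1+2\kappa}\Big((1+2\kappa)\frac\Delta d+1-\frac{\delta_L^2}{x^TMx}\Big)\ge\frac{\varepsilon R^2}4=4\kappa .$$
On $[0,1]$ the second derivative is at least $-\|\Gamma\|_F^2/(d\kappa^2)\ge-2/\kappa^2$, because the term $-\ln(x^TMx)$ is convex in $M$. The step $t=2\kappa^3$ in (7) therefore increases $\Phi$ by at least $8\kappa^4-4\kappa^4=4\kappa^4$. ∎
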